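# On the characterization of normality by a single sample central moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a sample central moment which is not identically zero can be independent of the sample mean only when the parent distribution is normal. This holds for every order $k$ and every sample size $n$, with no assumption on densities or moments. Laha, Lukacs and Newman obtained the conclusion in 1960 when $n-1$ does not divide $(k-1)!$, a condition that for each $n$ leaves out all but finitely many orders. Our result follows from a general theorem on symmetric, translation-invariant polynomial statistics, which need not be definite. We also settle all such polynomials of degree at most five for $n\ge4$. Finally, we show that independence cannot be weakened to constancy of regression.

## 1 Introduction

Let $X_1,\ldots,X_n$ be a random sample from a non-degenerate distribution $F$, with sample mean $\bar X_n$ and $k$th sample central moment $M_{k,n}$. If $F$ is normal, then $\bar X_n$ is independent of every $M_{k,n}$. For $k=2$ the converse is a classical theorem of Geary (1936). His moment assumptions were weakened by Lukacs (1942) and removed by Kawata and Sakamoto (1949).

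For higher orders, Laha, Lukacs and Newman (1960) proved the converse provided that $(k-1)!$ is not divisible by $n-1$. Their result belongs to the study of polynomial statistics that are independent of a linear form; see Zinger (1958) and Kagan, Linnik and Rao (1973, Chapter 4). Statistics of degree two were treated by Lukacs (1952), and statistics of degree three in a note of Eremenko.

In a different direction, Anosov (1964) and Klebanov (1971) characterized normality, among distributions with a density, through *definite* statistics, which vanish only when all observations coincide. Further applications are given by Hu and Lin (2022). These results apply to central moments of even order, but not to those of odd order.

Afendras, Papadatos and Piperigou (2018) considered independence in the limit $n\to\infty$. For distributions with moments of all orders, they showed that asymptotic independence of $\bar X_n$ and all the $M_{k,n}$ characterizes normality, and that no finite set of orders is enough. We show that, under exact independence, any one order and any one sample size are enough.

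Section 2 fixes the notation, and Section 3 describes the problem and our results. Section 4 studies the exponential tilts of a distribution with the independence property. Section 5 derives the limiting distribution of the sample mean and the statistic when the latter is large. Section 6 contains the characterizations and the counterexample for regression. Three auxiliary results are proved in the Appendix.

## 2 Notation and Terminology

The sample size $n\ge2$ is fixed. We write $\boldsymbol X=(X_1,\ldots,X_n)$, $S=n\bar X_n$ and $\mathbf 1=(1,\ldots,1)$. For $x\in\mathbb R^n$, with Euclidean norm $|x|$, let
$$M_k(x)=\frac1n\sum_{i=1}^n(x_i-\bar x)^k,\qquad\text{so that}\quad M_{k,n}=M_k(\boldsymbol X).$$
Distributions are identified with probability measures. Given $F$, we put
$$f(\theta)=\int e^{\theta x}F(dx),\qquad K=\log f.$$
When $f(\theta)<\infty$, the *tilt* $F_\theta$ is the distribution $e^{\theta x}F(dx)/f(\theta)$.

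A *central polynomial* is a non-constant, symmetric, real polynomial $P$ on $\mathbb R^n$ such that $P(x+c\mathbf 1)=P(x)$ for all $c$. Equivalently, it is a non-constant polynomial in $M_2,\ldots,M_n$. Its homogeneous part of highest degree is denoted by $P_*$.

Let
$$\mathbb S=\{u\in\mathbb R^n:\ \langle u,\mathbf 1\rangle=0,\ |u|=1\}.$$
The points of $\mathbb S$ whose coordinates take only two values are the permutations of
$$u^{(j)}=(\underbrace{a_j,\ldots,a_j}_{j},\underbrace{-b_j,\ldots,-b_j}_{n-j}),\qquad a_j=\sqrt{\frac{n-j}{nj}},\quad b_j=\sqrt{\frac{j}{n(n-j)}},$$
for $j=1,\ldots,n-1$. The two groups of equal coordinates are called *blocks*. Note that $-u^{(1)}$ is a permutation of $u^{(n-1)}$.

A *maximizer* is a point $u\in\mathbb S$ at which $P_*$ attains its maximum over $\mathbb S$. It is *regular* if, for some $c>0$, we have $P_*(v)\le P_*(u)-c|v-u|^2$ for all $v\in\mathbb S$ near $u$.

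**Definition 1.** A central polynomial $P$ is *two-point extremal* if, possibly after a change of sign,

(a) the maximum of $P_*$ over $\mathbb S$ is positive;

(b) the maximizers are the permutations of one or two of the points $u^{(j)}$, and they are regular.

## 3 Motivation and our contributions

If $\bar X_n$ and $M_{k,n}$ are independent, then $\mathbb E(M_{k,n}\mid\bar X_n)$ is constant. This gives a differential equation for the characteristic function of $F$. The divisibility condition of Laha, Lukacs and Newman ensures that an entire solution of this equation has no zeros. The condition fails whenever $k\ge n$, and it is natural to ask whether the characterization fails with it.

We obtain the following results.

1. The characterization holds for all $k\ge 2$ and $n\ge2$, apart from the trivial case where $n=2$ and $k$ is odd, in which $M_{k,n}\equiv0$ (Theorem 2).

2. More generally, a non-degenerate, two-point extremal statistic is independent of $\bar X_n$ only under normality (Theorem 1). The hypothesis concerns only the leading form, and it requires neither definiteness nor a relation between the degree and the sample size. For $n\ge4$ it covers $\sum_i\psi(X_i-\bar X_n)$ for every polynomial $\psi$ of degree at least three. It also leads to a complete answer for degrees up to five (Corollaries 1 and 2).

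3. The classical differential equation cannot give these results. For $n=3,4$ there are non-normal distributions, with smooth densities and Gaussian tails, such that $\mathbb E(M_{5,n}\mid\bar X_n)=0$ (Theorem 3).

Our method uses the extreme values of the statistic. By independence, forcing the statistic to be large does not change the distribution of $\bar X_n$. It does, however, split the sample into two distant blocks whose fluctuations are asymptotically independent. In the limit, both the mean and the statistic are linear in the two block sums. This leads to a functional equation of Darmois–Skitovich type, which we solve.

## 4 The tilted distributions

In this section $P$ is a central polynomial of degree $k$ with $P_*(u^{(j)})>0$ for some $j$. We normalize it so that $\max_{\mathbb S}P_*=1$.

Fix a non-degenerate distribution $\mathcal L$. Let $\mathcal D$ be the class of all $F$ for which $P(\boldsymbol X)$ has distribution $\mathcal L$ and is independent of $S$. We assume that $\mathcal D$ is non-empty.

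The class $\mathcal D$ is closed under translations and, by the continuous mapping theorem, under weak limits. It is also closed under tilting, because tilting multiplies the distribution of $\boldsymbol X$ by a function of $S$. The following proposition is proved in the Appendix.

**Proposition 1.** *There is a constant $v_0$ such that every $F\in\mathcal D$ satisfies $f(\theta)<\infty$ and $K''(\theta)\le v_0$ for all $\theta\in\mathbb R$.*

Let $\mathcal D^0$ consist of the members of $\mathcal D$ with mean zero. For them, $f$ is entire and
$$|f(z)|\le e^{v_0|z|^2/2},\qquad z\in\mathbb C. \tag{1}$$
Hence $\mathcal D^0$ is weakly compact, and weak convergence in $\mathcal D^0$ implies locally uniform convergence of $f$ and its derivatives.

Write $\Phi_\theta F$ for $F_\theta$ translated to have mean zero. Its cumulant generating function is
$$s\mapsto K(\theta+s)-K(\theta)-sK'(\theta).$$
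Thus $(\Phi_\theta)_{\theta\in\mathbb R}$ is a continuous flow on $\mathcal D^0$. The variance is a continuous function on $\mathcal D^0$, and it is positive because $\mathcal L$ is non-degenerate. Its time averages are
$$\frac1\theta\int_0^\theta\operatorname{Var}(\Phi_sF)\,ds=\frac{K'(\theta)}{\theta}. \tag{2}$$

Put $T=\max(P,0)^{1/k}$ and $T_*=\max(P_*,0)^{1/k}$. We also write $T$ for $T(\boldsymbol X)$. Then
$$|T(x)-T_*(x)|\le C(1+|x|)^{1-1/k},\qquad T_*(x)\le|x|. \tag{3}$$
For $x\neq0$, equality holds in the second inequality exactly when $x/|x|$ is a maximizer.

**Proposition 2.** *There is a constant $\sigma>0$ such that*

(a) *$t^{-2}\log\mathbb E e^{tT}\to\sigma^2/2$ as $t\to\infty$;*

(b) *$K'(\theta)/\theta\to\sigma^2$ as $|\theta|\to\infty$, uniformly over $\mathcal D^0$;*

(c) *$\sup_{F\in\mathcal D^0}\mathbb E e^{\beta X_1^2}<\infty$ for $0<\beta<1/(2\sigma^2)$.*

*Proof.* Suppose first that some $F\in\mathcal D^0$ satisfies $K'(\theta)/\theta\to v>0$ as $\theta\to\pm\infty$. We claim that
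$$t^{-2}\log\mathbb E e^{tT}\to v/2. \tag{4}$$
With $Z$ standard normal,
$$\mathbb E e^{\beta X_1^2}=\mathbb E f\big(\sqrt{2\beta}\,Z\big), \tag{5}$$
and this is finite for $0<\beta<1/(2v)$. By (3), for every $\epsilon>0$,
$$tT(x)\le(1+\epsilon)t|x|+C_\epsilon t\le\beta|x|^2+\frac{(1+\epsilon)^2t^2}{4\beta}+C_\epsilon t.$$
This gives the upper bound in (4).

For the lower bound, let $u$ be a maximizer, and let $\tilde{\boldsymbol X}$ have independent coordinates with distributions $F_{tu_i}$. Then
$$\mathbb E e^{tT}=\prod_{i=1}^n f(tu_i)\cdot\mathbb E\exp\big\{t\big[T(\tilde{\boldsymbol X})-\langle u,\tilde{\boldsymbol X}\rangle\big]\big\}.$$
The product equals $\exp\{vt^2/2+o(t^2)\}$. Since the variances are bounded, $\tilde{\boldsymbol X}/t\to vu$ in probability. The expression in square brackets is therefore $o_p(t)$, and the last expectation is at least $e^{-o(t^2)}$. This proves (4).

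Now take any $F_m\in\mathcal D^0$ and $|\theta_m|\to\infty$ such that $K_m'(\theta_m)/\theta_m$ converges, say to $v'$. A subsequence of the measures
$$\frac1{\theta_m}\int_0^{\theta_m}\delta_{\Phi_sF_m}\,ds$$
converges weakly to a probability measure $\Pi$ on $\mathcal D^0$ that is invariant under the flow. By (2), $\int\operatorname{Var}\,d\Pi=v'$.

By Birkhoff's ergodic theorem, for $\Pi$-almost every $F$ the averages (2) have a common limit $v(F)>0$ as $\theta\to+\infty$ and $\theta\to-\infty$, and $\int v(F)\,\Pi(dF)=v'$. But the left side of (4) depends only on $\mathcal L$. It therefore has a positive limit, which we call $\sigma^2/2$, and $v(F)=\sigma^2$ almost everywhere. Thus (a) holds and $v'=\sigma^2$. Since the averages (2) are bounded, (b) follows.

Finally, (b) and Proposition 1 give $K(\theta)\le(\sigma^2+\epsilon)\theta^2/2+C_\epsilon$ uniformly over $\mathcal D^0$. Together with (5), this proves (c). ∎

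## 5 Limiting distribution under large values of the statistic

We keep the setting of Section 4 and assume that $P$ itself satisfies (a) and (b) of Definition 1. Replacing $X_i$ by $X_i/\sigma$ and $P(x)$ by $\sigma^{-k}P(\sigma x)$, we may assume that $\sigma=1$.

Fix $F\in\mathcal D^0$. For $t>0$ define the probability measure
$$d\mathbb Q_t=\frac{e^{tT}}{\mathbb E e^{tT}}\,d\mathbb P.$$
Under $\mathbb Q_t$, the variables $S$ and $T$ are still independent, and $S$ has its original distribution. For a maximizer $u$, let $\Omega_t(u)$ be the event $\{|\boldsymbol X-tu|<\rho t\}$.

**Lemma 1.** *Let $u=u^{(j)}$ be a maximizer, and let $\rho>0$ be sufficiently small. There are constants $s_t,\tau_t$ with the following property. Every sequence $t\to\infty$ has a subsequence along which, under $\mathbb Q_t(\,\cdot\mid\Omega_t(u))$,*
$$(S-s_t,\ T-\tau_t)\xrightarrow{\ d\ }(V+W,\ a_jV-b_jW),$$
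*where $V$ and $W$ are independent and have entire moment generating functions.*

*Proof.* We first expand $T$ near the ray through $u$. The function
$$R(\epsilon,x)=[\epsilon^kP(x/\epsilon)]^{1/k}$$
is analytic near $(0,u)$, and $T(ru+y)=rR(1/r,u+y/r)$. The gradient of $T$ at $ru$ is constant on each block and orthogonal to $\mathbf 1$. It is therefore $\lambda(r)u$, where
$$\lambda(r)=\frac{d}{dr}\big[rR(1/r,u)\big]=1+O(r^{-2}).$$
Put
$$\Delta_r(y)=T(ru+y)-T(ru)-\langle u,y\rangle,\qquad Q(y)=\tfrac12\langle y,\nabla^2T_*(u)y\rangle.$$
By Taylor's formula, uniformly for large $r$ and small $|y|/r$,
$$r\Delta_r(y)=Q(y)+O\big((1+|y|^3)/r\big). \tag{6}$$

The matrix $\nabla^2T_*(u)$ annihilates $\mathbf 1$ by translation invariance, and $u$ by homogeneity. Hence it annihilates the indicator vectors of the two blocks. It is also invariant under permutations within the blocks. Consequently,
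$$Q(y)=\beta_+\sum_{i\le j}(y_i-\bar y_+)^2+\beta_-\sum_{i>j}(y_i-\bar y_-)^2, \tag{7}$$
where $\bar y_\pm$ are the block means. For a block with one element we take the coefficient to be zero. If $y$ is orthogonal to $\mathbf 1$ and $u$, then
$$T_*\Big(\frac{u+y}{|u+y|}\Big)=1+Q(y)-\tfrac12|y|^2+O(|y|^3).$$
The regularity of $u$ thus gives $\beta_\pm<1/2$.

The vector $x_t=(K'(tu_1),\ldots,K'(tu_n))$ is constant on each block, so $x_t=ru+(s_t/n)\mathbf 1$ for some $r=r(t)$ and $s_t$. By Proposition 2(b), $x_t=tu+o(t)$, and hence $r/t\to1$. Set $\boldsymbol Y=\boldsymbol X-x_t$ and $\tau_t=T(ru)$. Then
$$S-s_t=\sum_iY_i,\qquad T-\tau_t=\langle u,\boldsymbol Y\rangle+\Delta_r(\boldsymbol Y). \tag{8}$$
Under $\mathbb Q_t(\,\cdot\mid\Omega_t(u))$, the distribution of $\boldsymbol Y$ is proportional to
$$1_{\{|x_t+y-tu|<\rho t\}}\,e^{t\Delta_r(y)}\prod_{i=1}^n(\Phi_{tu_i}F)(dy_i).$$

By (6), the weight in front of the product measure converges to $e^{Q(y)}$ locally uniformly. For large $t$ it vanishes unless $|y|\le2\rho t$. So, if $\rho$ is small, (6) also bounds it by $e^{1+\beta|y|^2}$ for some $0<\beta<1/2$. By Proposition 2(c), applied with a slightly larger exponent, this bound is uniformly integrable with respect to the product measures.

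By compactness, pass to a subsequence along which $\Phi_{ta_j}F\to G_+$ and $\Phi_{-tb_j}F\to G_-$. Then $\boldsymbol Y$ converges in distribution to the probability measure proportional to
$$e^{Q(y)}\prod_{i\le j}G_+(dy_i)\prod_{i>j}G_-(dy_i).$$
By (7), the two blocks are independent under this measure. Their sums $V$ and $W$ have all exponential moments, again by Proposition 2(c). Since $\Delta_r(\boldsymbol Y)\to0$ in probability, (8) completes the proof. ∎

**Proposition 3.** *There are a set $J\subset\{1,\ldots,n-1\}$ with one or two elements, and entire functions $A_j,B_j,C$ that are positive on $\mathbb R$, such that*
$$f(z)^nC(w)=\sum_{j\in J}A_j(z+a_jw)\,B_j(z-b_jw),\qquad z,w\in\mathbb C. \tag{9}$$

*Proof.* Choose $\rho$ so small that Lemma 1 applies and the events $\Omega_t(u)$ are disjoint. By (3), $T_*(y)-|y|^2/2\le1/2$, with equality only at the maximizers. Hence there is $c\in(0,1/4)$ such that, at distance at least $\rho$ from them,
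$$T_*(y)\le(\tfrac12-c)(1+|y|^2).$$
Using (3) again, for large $t$ we have
$$tT\le\tfrac12(1-c)(t^2+|\boldsymbol X|^2)\qquad\text{outside }\textstyle\bigcup_u\Omega_t(u).$$
Proposition 2(a),(c) now gives $\mathbb Q_t(\bigcup_u\Omega_t(u))\to1$.

By symmetry, the conditional distribution of $(S,T)$ given $\Omega_t(u)$ does not change when $u$ is permuted. So, up to $o(1)$ in total variation, the $\mathbb Q_t$-distribution of $(S,T)$ is a mixture of at most two distributions of the type in Lemma 1. Denote their centering constants by $s_{j,t}$ and $\tau_{j,t}$.

Pass to a subsequence along which the centered components converge and the mixing weights have limits $p_j$. Fix $l$ with $p_l>0$. Since the distribution of $S$ does not depend on $t$, the constants $s_{j,t}$ are bounded whenever $p_j>0$. Along a further subsequence, we have for these $j$
$$s_{j,t}\to s_j\in\mathbb R,\qquad \tau_{j,t}-\tau_{l,t}\to d_j\in[-\infty,\infty],$$
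and the distribution of $T-\tau_{l,t}$ converges vaguely to a finite measure $\kappa$. Let $J$ be the set of $j$ with $p_j>0$ and $d_j$ finite. It contains $l$.

We compute the vague limit of the distribution of $(S,T-\tau_{l,t})$ in two ways, first by independence and then from the mixture:
$$\operatorname{Law}(S)\otimes\kappa=\sum_{j\in J}p_j\operatorname{Law}\big(s_j+V_j+W_j,\ d_j+a_jV_j-b_jW_j\big).$$
Taking Laplace transforms yields (9). The factor $p_je^{s_jz+d_jw}$ can be absorbed into $A_j$ and $B_j$, because the forms $z+a_jw$ and $z-b_jw$ are linearly independent. ∎

## 6 The characterization of normality

**Lemma 2.** *If an entire moment generating function $f$ satisfies (9), then $f$ has no zeros.*

*Proof.* Write $\Psi_j(z,w)$ for the $j$th term on the right of (9). Suppose that $f(z_0)=0$. No function $\Psi_j(z_0,\cdot)$ vanishes identically, so $J$ has two elements, say $j$ and $l$. In particular, $n\ge3$.

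The four numbers $(c_1,c_2,c_3,c_4)=(a_j,-b_j,a_l,-b_l)$ are distinct and non-zero. Choose $w_0$ such that neither $\Psi_j$ nor $\Psi_l$ vanishes at $(z_0,w_0)$. Near this point, (9) gives
$$-\Psi_j/\Psi_l=1+O\big((z-z_0)^n\big). \tag{10}$$
Taking logarithms, we obtain locally holomorphic functions $g_i$ with
$$G(z,w):=\log(-\Psi_j/\Psi_l)=\sum_{i=1}^4g_i(z+c_iw)=O\big((z-z_0)^n\big).$$

*The case $n\ge4$.* All third-order partial derivatives of $G$ vanish when $z=z_0$. Thus
$$\sum_{i=1}^4c_i^p\,g_i'''(z_0+c_iw)=0,\qquad p=0,1,2,3.$$
This is a non-singular Vandermonde system, so every $g_i'''$ vanishes identically. Then $G$ is a polynomial of degree at most two that vanishes to order four, and so $G\equiv0$. Hence $\Psi_j+\Psi_l\equiv0$, which contradicts positivity on $\mathbb R^2$.

*The case $n=3$.* Here $J=\{1,2\}$, and after rescaling $w$ we have $(c_1,c_2,c_3,c_4)=(2,-1,1,-2)$. The second-order partial derivatives of $G$ vanish when $z=z_0$. It follows that the vector $(g_i''(z_0+c_iw))_i$ is proportional to $(1,2,-2,-1)$. In terms of the meromorphic functions $\alpha_i=(\log A_i)''$ and $\beta_i=(\log B_i)''$, this says that
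$$2\alpha_1(z_0+2w)=\beta_1(z_0-w)=\alpha_2(z_0+w)=2\beta_2(z_0-2w). \tag{11}$$
By analytic continuation, (11) holds for all $w$. In particular,
$$\beta_2(s)=\alpha_1(2z_0-s),\qquad \beta_1(s)=2\alpha_1(3z_0-2s).$$
The same identities hold for the zero $\bar z_0$. With $\omega=\bar z_0-z_0$, the function $\alpha_1$ therefore has the periods $2\omega$ and $3\omega$, and hence the period $\omega$.

Let $H(s)=B_1(z_0-s/2)$, so that $(\log H)''(s)=\alpha_1(z_0+s)/2$. By (11), the functions $A_1(z_0+s)$, $A_2(z_0+s)$ and $B_2(z_0+s)$ equal $H(s)^2$, $H(2s)$ and $H(-s)^2$, respectively, up to exponentials of affine functions. Putting $z=z_0+x$ and $s=2w$, we get
$$-\frac{\Psi_1}{\Psi_2}=e^{\ell(x,s)}\,\frac{H(s+x)^2H(s-2x)}{H(s-x)^2H(s+2x)} \tag{12}$$
with $\ell$ affine. Where $H(s)\neq0$, the last fraction is $1+O(x^3)$. So (10) forces $e^\ell\equiv1$.

Since $(\log H)''$ has period $\omega$, there are constants $\eta,\xi$ such that
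$$H(s+\omega/2)=e^{\eta s+\xi}H(s-\omega/2).$$
Applying this twice gives $H(s+\omega)=e^{2\eta s+2\xi}H(s-\omega)$. Thus (12) equals $1$ at $x=\omega/2$. This means that $\Psi_1+\Psi_2$ vanishes at $z=z_0+\omega/2=\operatorname{Re}z_0$ for all $w$, which again contradicts positivity. ∎

We can now prove the general result.

**Theorem 1.** *Let $P$ be two-point extremal, and let $F$ be any distribution for which $P(\boldsymbol X)$ is non-degenerate. Then $\bar X_n$ and $P(\boldsymbol X)$ are independent if and only if $F$ is normal.*

*Proof.* Under normality, $\bar X_n$ is independent of $\boldsymbol X-\bar X_n\mathbf 1$, and hence of $P(\boldsymbol X)$.

Conversely, assume independence. Normalize $P$ and let $\mathcal L$ be the distribution of $P(\boldsymbol X)$. By Proposition 1 we may center $F$, and then rescale it as in Section 5. By Proposition 3 and Lemma 2, $f$ has no zeros. In view of (1), Hadamard's factorization theorem shows that $\log f$ is a polynomial of degree at most two. Hence $F$ is normal. ∎

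The non-degeneracy assumption is needed. For $n=2$, the statistic $(X_1-X_2)^4-(X_1-X_2)^2$ vanishes on every Bernoulli sample.

To apply Theorem 1 we need the maximizers of $M_k$. The maximal value is known (Dalén, 1987). Since we also need uniqueness and regularity, we give a proof in the Appendix.

**Lemma 3.** *Let $k\ge3$, $n\ge3$ and $(k,n)\ne(4,3)$. The maximum of $M_k$ over $\mathbb S$ is positive. It is attained exactly at the permutations of $u^{(1)}$ if $k$ is odd, and of $\pm u^{(1)}$ if $k$ is even. These maximizers are regular.*

**Theorem 2.** *Let $k\ge2$ and $n\ge2$, with $n\ge3$ if $k$ is odd. For a sample from an arbitrary non-degenerate distribution $F$, the statistics $\bar X_n$ and $M_{k,n}$ are independent if and only if $F$ is normal.*

*Proof.* Let $x<y$ be points of the support of $F$. The polynomial $M_k$ is zero at $(x,\ldots,x)$ and positive at $(y,x,\ldots,x)$, so $M_{k,n}$ is non-degenerate. The cases covered by Lemma 3 now follow from Theorem 1.

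In the remaining cases, $k=2$, or $n=2$, or $(k,n)=(4,3)$. Then $M_k$ is a positive multiple of $M_2^{k/2}$, and the assertion is the classical one. It also follows from Proposition 1: under $F_\theta$ the expectation of $M_{2,n}$ is $(1-1/n)K''(\theta)$, and independence makes this constant in $\theta$. ∎

**Corollary 1.** *Let $n\ge4$. Suppose that $P_*$ is a polynomial in $M_2,M_3,\ldots$ with non-negative coefficients, in which some $M_j$ with $j\ge3$ occurs. Then $P$ is two-point extremal. In particular, Theorem 1 applies to $\sum_i\psi(X_i-\bar X_n)$ for every polynomial $\psi$ of degree at least three.*

*Proof.* On $\mathbb S$ the function $M_2$ is constant. By Lemma 3, each $|M_j|$ with $j\ge3$ has maximum $M_j(u^{(1)})>0$. It is attained only at the permutations of $\pm u^{(1)}$, and $|M_j|$ decreases quadratically near them. Multiplying and adding these bounds gives the conditions of Definition 1. ∎

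In low degrees no sign condition is needed. The next lemma is also proved in the Appendix.

**Lemma 4.** *Let $k\in\{4,5\}$ and $n\ge k$. If $P_*=aM_k+bM_2M_{k-2}$ with $a\ne0$, then $P$ is two-point extremal.*

**Corollary 2.** *Let $n\ge4$, and let $P$ be any central polynomial of degree at most five. If $P(\boldsymbol X)$ is non-degenerate and independent of $\bar X_n$, then $F$ is normal.*

*Proof.* Recall that $P_*$ is a polynomial in $M_2,\ldots,M_n$. Theorem 2, Corollary 1 and Lemma 4 therefore leave only the case where $P_*$ is a multiple of $M_2^2$. Here the argument of Laha, Lukacs and Newman applies.

By Proposition 1, $f$ is entire of order at most two. The expectation of $P(\boldsymbol X)$ under $F_\theta$ is constant. Expressing it in cumulants gives
$$\frac1nK^{(4)}+\frac{n+1}{n-1}(K'')^2+c_1K'''+c_2K''=c_3.$$
This identity extends meromorphically to $\mathbb C$. At a zero of $f$ of multiplicity $r$, the poles of order four must cancel. This requires $r=6(n-1)/[n(n+1)]<1$, which is impossible. So $f$ has no zeros, and $F$ is normal. ∎

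We have not been able to decide whether Theorem 1 holds for every central polynomial. At a maximizer with three or more distinct coordinates, the quadratic form $Q$ can couple the blocks, and (9) is no longer available.

Our last result shows that Theorem 2 fails if independence is replaced by constancy of regression.

**Theorem 3.** *For $n=3$ and $n=4$ there are infinitely many non-normal distributions such that $\mathbb E(M_{5,n}\mid\bar X_n)=0$ almost surely. Their densities can be chosen smooth and bounded between two positive multiples of the standard normal density $\phi$.*

*Proof.* For $\lambda>0$ and small $q>0$, the function
$$\vartheta(x)=\sum_{m\in\mathbb Z}q^{m^2}e^{im\lambda x}$$
is smooth, positive, periodic and non-constant. Let $F$ have density proportional to $\phi\vartheta$. It is not normal.

Let $\pi x=x-\bar x\mathbf 1$, and let $\boldsymbol U=\pi\boldsymbol Z$ with $\boldsymbol Z$ a standard normal vector. Then $\mathbb E(M_{5,n}\mid\bar X_n=s)$ is a positive multiple of
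$$\mathbb E\Big[M_5(\boldsymbol U)\prod_{l=1}^n\vartheta(s+U_l)\Big]=\sum_{m\in\mathbb Z}c_m\,q^{m^2/n}e^{im\lambda s},$$
where
$$c_m=\sum_{\nu\in\mathbb Z^n:\ \langle\nu,\mathbf 1\rangle=m}q^{|\pi\nu|^2}\,\mathbb E\big[M_5(\boldsymbol U)e^{i\lambda\langle\nu,\boldsymbol U\rangle}\big].$$
The substitutions $\nu\mapsto\nu+\mathbf 1$ and $(\nu,\boldsymbol U)\mapsto(-\nu,-\boldsymbol U)$ show that $c_{m+n}=c_m$ and $c_{-m}=-c_m$. For $n=3,4$, all the $c_m$ therefore vanish as soon as $c_1=0$.

A Gaussian integration gives
$$\mathbb E\big[M_5(\boldsymbol U)e^{i\lambda\langle\nu,\boldsymbol U\rangle}\big]=i\lambda^3e^{-\lambda^2|\pi\nu|^2/2}\big[\lambda^2M_5(\nu)-10(1-1/n)M_3(\nu)\big].$$
Thus $c_1/i$ is real and continuous in $\lambda$. As $q\to0$, its leading terms come from the $n$ permutations of $e=(1,0,\ldots,0)$. Both $M_3(e)$ and $M_5(e)$ are positive. We can therefore fix $0<\lambda_1<\lambda_2$ such that the bracket, for $\nu=e$, is negative at $\lambda_1$ and positive at $\lambda_2$. For every sufficiently small $q$, the function $c_1/i$ has the same signs at these points, so it vanishes at some $\lambda\in(\lambda_1,\lambda_2)$. ∎

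## Appendix A Proofs

**Proof of Proposition 1.** *Step 1: the members of $\mathcal D$ with median zero form a tight family.*

Suppose that distributions $G_m$ satisfy $\sup_xG_m([x,x+1])\to0$. Then any fixed non-constant polynomial in independent $G_m$-variables tends to infinity in absolute value, in probability. To see this, factor the polynomial over $\mathbb C$ with respect to one variable that occurs in it. Conditionally on the others, that variable is far from each root with probability tending to one. The leading coefficient is either a non-zero constant or, by induction on the number of variables, tends to infinity in absolute value.

Now let $F_m\in\mathcal D$ have median zero, and suppose that $F_m([L_m,\infty))\ge\epsilon$, where $L_m\to\infty$ and $0<\epsilon\le1/2$. The left tail is treated in the same way. Condition $F_m$ on $(-\infty,0]$ or on $[L_m,\infty)$. Either conditional distribution is at most $F_m/\epsilon$, so $P$ is tight under sampling from it. By the preceding paragraph, each of the two half-lines contains a unit interval whose $F_m$-mass is bounded away from zero.

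With probability bounded away from zero, the first $j$ observations fall in the upper interval and the others in the lower one. Since $P_*(u^{(j)})>0$, we have $P(\boldsymbol X)\to\infty$ uniformly on this event. This contradicts $P(\boldsymbol X)\sim\mathcal L$.

*Step 2: for each $F\in\mathcal D$, $f$ is finite near zero.* The use of independence to improve tail bounds goes back to Zinger (1958).

Put $\boldsymbol Y=(X_2,\ldots,X_n)$. The polynomial $P(\cdot,\boldsymbol Y)$ is non-constant with positive probability. Otherwise, by symmetry, resampling the coordinates one at a time would leave $P(\boldsymbol X)$ unchanged almost surely, and $\mathcal L$ would be degenerate. Hence there is $c>0$ such that, for every $t$ and all sufficiently large $L$, the event
$$E=\big\{|X_2+\cdots+X_n|\le L,\ \ |P(x,\boldsymbol Y)|>t\text{ for all }|x|\ge L\big\}$$
has probability at least $c$.

Suppose that $\mathbb E2^{|X_1|/L}=\infty$ for all $L$. Given $t$ and $L$ as above, let $h(x)=\min(2^{|x|/L},N)$, with $N$ chosen so that $\mathbb Eh(X_1)=3$. Then
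$$\mathbb E\big[h(X_1);|X_1|\ge L\big]\ge1.$$
Since $h(x+y)\le h(x)h(y)$, we have $\mathbb Eh(S)\le3^n$, and $h(S)\ge h(X_1)/2$ on $E$. By independence,
$$\frac c2\le\mathbb E\big[h(S);|P(\boldsymbol X)|>t\big]\le3^n\,\mathbb P(|P(\boldsymbol X)|>t).$$
This fails for large $t$.

*Step 3: uniformity.* By Step 1 there is $b>0$ such that every member of $\mathcal D$ gives mass at least $0.9$ to some closed interval of length $b$. Translate $F$ so that its interval is $I=[0,b]$. By Step 2, applied to the tilts of $F$, the set $D=\{\theta:f(\theta)<\infty\}$ is an open interval.

Suppose that $\theta\in D$ and $F_\theta(I)=1/2$. The interval belonging to $F_\theta$ must meet $I$. So $I'=[-b,2b]\setminus I$ has $F_\theta$-mass at least $0.4$, and
$$0.8\le\frac{F_\theta(I')}{F_\theta(I)}\le e^{2b|\theta|}\frac{F(I')}{F(I)}\le\frac{e^{2b|\theta|}}9.$$
Hence $|\theta|>\delta:=1/(2b)$.

By continuity, $F_\theta(I)>1/2$ on $D\cap[-\delta,\delta]$, so $f(\theta)\le2e^{1/2}<4$ there. By Fatou's lemma, this set is closed. It is also open in $[-\delta,\delta]$, so it is the whole interval. Thus $\mathbb Ee^{\delta|X_1|}\le8$, which bounds the variance of $F$ in terms of $b$ alone. Applying this conclusion to the tilts of $F$ shows that $D=\mathbb R$ and that $K''$ is uniformly bounded. ∎

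For Lemmas 3 and 4 we use a standard reduction to three variables. Take a point of $\mathbb S$ and three of its coordinates $x,y,z$, not all equal. Keep the other coordinates fixed, together with $e_1=x+y+z$ and $e_2=xy+yz+zx$. This defines a circle in $\mathbb S$. For a suitable angle $\varphi$ on it,
$$e_3=xyz=c_0+c_1\cos3\varphi,\qquad c_1\neq0.$$
The extreme values of $e_3$ occur exactly where two of $x,y,z$ coincide.

Let $p_k=x^k+y^k+z^k$. From
$$\sum_{k\ge1}p_kt^k/k=-\log(1-e_1t+e_2t^2-e_3t^3)$$
we obtain
$$\frac{\partial p_k}{\partial e_3}=k\,h_{k-3}(x,y,z),\qquad\frac{\partial^2p_k}{\partial e_3^2}=k\,h_{k-6}(x,y,z,x,y,z). \tag{13}$$
Here $h_m$ is the complete homogeneous symmetric polynomial of degree $m$, and $h_m=0$ for $m<0$. For even $m\ge0$ it is positive away from the origin (Hunter, 1977). Indeed, $m!\,h_m(x_1,\ldots,x_d)=\mathbb E(\sum_ix_i\xi_i)^m$ for independent standard exponential variables $\xi_i$.

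We also need the values of $M_k$ at the two-valued points. With $e^{\tau}=\sqrt{(n-j)/j}$, direct substitution gives
$$n^{k/2}M_k(u^{(j)})=\begin{cases}\cosh((k-1)\tau)/\cosh\tau,&k\text{ even},\\ \sinh((k-1)\tau)/\cosh\tau,&k\text{ odd}.\end{cases} \tag{14}$$

**Proof of Lemma 4.** Choose the sign of $P$ so that $\max_{\mathbb S}P_*>0$. If $k=5$, both signs have this property, and we take $a>0$.

We first show that all maximizers are two-valued. By the Lagrange multiplier rule, the coordinates of a maximizer are roots of a polynomial of degree $k-1<n$. So some value is repeated. Take a maximizer with the largest possible number of distinct values, and suppose that this number is at least three. Choose three distinct values, including a repeated one. By (13), $P_*$ is affine in $e_3$ on the corresponding circle. It has its maximum at an interior value of $e_3$, so it is constant on the circle. A small move along the circle gives a maximizer with one more distinct value, a contradiction.

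Next we prove regularity. The tangent space of $\mathbb S$ at a two-valued point consists of the vectors that sum to zero on each block. By symmetry, the Hessian of $P_*|_{\mathbb S}$ has the form (7). Take two coordinates from one block and one from the other. On their circle, $P_*$ is affine in $\cos3\varphi$. It is not constant, since there is no three-valued maximizer. Its second derivative at the maximizer is therefore negative. This applies to each block with at least two elements, so the maximizer is regular.

It remains to show that at most two of the $u^{(j)}$ are maximizers. Let
$$\gamma_j=\frac{n-2j}{\sqrt{j(n-j)}}=2\sinh\tau.$$
These numbers decrease with $j$, and $\gamma_{n-j}=-\gamma_j$. By (14), $P_*(u^{(j)})=g(\gamma_j)$. Here $g$ is a quadratic polynomial if $k=4$, which settles that case, and an odd cubic with positive leading coefficient if $k=5$.

Suppose that $k=5$ and that three of the $\gamma_j$ give the maximal value $m$. They are the roots of $g-m$, so they sum to zero. Since $g-m\le0$ at every $\gamma_j$, the largest root is $\gamma_1$ and the other two are consecutive. Hence, for some $j$,
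$$R_j(n):=\frac{\gamma_j+\gamma_{j+1}}{\gamma_1}=1.$$
As $\gamma_2>0$, we have $j\ge2$. Then $\gamma_{j+1}=\gamma_1-\gamma_j>0$, so $n>2j+2$.

For $i\ge2$ and real $n>2i$,
$$\frac{d}{dn}\log\frac{\gamma_i^2}{\gamma_1^2}=(i-1)\Big[\frac4{(n-2i)(n-2)}-\frac1{(n-1)(n-i)}\Big]>0.$$
Thus $\gamma_i/\gamma_1$ increases with $n$ to its limit $i^{-1/2}$. For $j\ge4$ this gives $R_j(n)<1/2+1/\sqrt5<1$. For $j=2,3$, monotonicity and the values
$$R_2(12)\approx0.9763,\quad R_2(13)\approx1.0067,\quad R_3(54)\approx0.9987,\quad R_3(55)\approx1.0002$$
show that $R_j(n)\ne1$ for every integer $n$. This contradiction completes the proof. ∎

**Proof of Lemma 3.** By (13), on each circle $M_k$ is strictly increasing in $e_3$ if $k$ is odd, and strictly convex in $e_3$ if $k\ge6$ is even. In both cases a maximizer cannot have three distinct coordinates. For $k=4$ and $n\ge4$, the same was shown in the proof of Lemma 4.

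The right side of (14) is strictly increasing in $\tau$ for odd $k$, and in $|\tau|$ for even $k\ge4$. This identifies the maximizers and shows that the maximum is positive.

For regularity it suffices to consider $u=u^{(1)}$. Put $m=n-1$. The tangent vectors at $u$ satisfy $y_1=0$ and $\sum_iy_i=0$. For such $y$,
$$M_k\Big(\frac{u+y}{|u+y|}\Big)=M_k(u)-\frac{k\,b_1^{k-2}}{2n}\Big[\frac{m^{k-1}+(-1)^k}{m+1}-(-1)^k(k-1)\Big]|y|^2+O(|y|^3).$$
The bracket is positive for odd $k$. For $k=4$ it equals $(m-2)(m+1)$, which is positive because $n\ge4$. For even $k\ge6$ it is at least $2^{k-1}/3-(k-1)>0$. ∎

## References

Afendras, G., Papadatos, N. and Piperigou, V. (2018). On the limiting distribution of sample central moments. arXiv:1806.02314.

Anosov, D. V. (1964). On an integral equation from statistics (in Russian). *Vestnik Leningrad Univ.* 19, 151–154.

Dalén, J. (1987). Algebraic bounds on standardized sample moments. *Statist. Probab. Lett.* 5, 329–331.

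Eremenko, A. E. Independence of some polynomial statistics and of the sample mean. English translation at www.math.purdue.edu/~eremenko/Springer/polystat.pdf.

Geary, R. C. (1936). The distribution of "Student's" ratio for non-normal samples. *Suppl. J. Roy. Statist. Soc.* 3, 178–184.

Hu, C.-Y. and Lin, G. D. (2022). Characterizations of the normal distribution via the independence of the sample mean and the feasible definite statistics with ordered arguments. *Ann. Inst. Statist. Math.* 74; arXiv:2112.06152.

Hunter, D. B. (1977). The positive-definiteness of the complete symmetric functions of even order. *Math. Proc. Cambridge Philos. Soc.* 82, 255–258.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics.* Wiley, New York.

Kawata, T. and Sakamoto, H. (1949). On the characterization of the normal population by the independence of the sample mean and the sample variance. *J. Math. Soc. Japan* 1, 111–115.

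Klebanov, L. B. (1971). A remark on independence of a tubular statistic and the sample mean. *Theory Probab. Appl.* 16, 732–733.

Laha, R. G., Lukacs, E. and Newman, M. (1960). On the independence of a sample central moment and the sample mean. *Ann. Math. Statist.* 31, 1028–1033.

Lukacs, E. (1942). A characterization of the normal distribution. *Ann. Math. Statist.* 13, 91–93.

Lukacs, E. (1952). The stochastic independence of symmetric and homogeneous linear and quadratic statistics. *Ann. Math. Statist.* 23, 442–449.

Zinger, A. A. (1958). Independence of quasi-polynomial statistics and analytical properties of distributions. *Theory Probab. Appl.* 3, 247–265.
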